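\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\W{\mathcal{W}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\def\poly{\operatorname{poly}}
\def\Tr{\operatorname{Tr}}
\def\val{\operatorname{val}}

\begin{document}

\title{Total Variation Matrix Factorization: Global Optimality, Approximation Schemes, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalizing the total variation (TV) of a matrix factor is an effective way to combine low-rank and spatial structure in imaging data. The known conditions for global optimality in this model involve a non-convex polar problem, and they leave open whether a global minimum can be approached efficiently. In this paper we determine the complexity of the model. Consider images with $N$ pixels, a Euclidean penalty on one factor, and a fixed combination of TV and the Euclidean norm on the other. For all data and all linear measurement operators, we compute a factorization whose objective is within a factor $\alpha$ of the global minimum in time $\exp(O(\log^2 N/(\alpha^2-1)))$ times a polynomial. Under the Exponential Time Hypothesis, this exponent is optimal up to a power $1-o(1)$ throughout the range $1+N^{-1/100}\le\alpha\le(\log N)^{o(1)}$. Thus every fixed accuracy is attainable in time $N^{O(\log N)}$, while no constant ratio is attainable in polynomial time. The lower bound holds on the unweighted square grid, even when one column is optimal and the algorithm may use arbitrarily many. The approximation scheme extends to $l_1$ and TV penalties on both factors, and a variant runs in polynomial time for the regularizer used in calcium imaging.
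\end{abstract}

\section{Introduction}

Large imaging datasets are often generated by a few sources, each of which occupies a coherent region of space. If $X\in\R^{D\times N}$ holds $D$ measurements at each of $N$ pixels, this means that $X\approx UV^T$, where the factors have few columns and every column of $V$ is an image with small total variation (TV). Haeffele and Vidal \cite{HV} studied two examples:
\begin{itemize}
\item \textbf{Hyperspectral imaging:} The columns of $U$ are spectra of materials, and those of $V$ are maps of their abundance.
\item \textbf{Calcium imaging:} The columns of $U$ are sparse spike trains, and those of $V$ are shapes of neurons.
\end{itemize}
In both cases the factors are estimated from observations $Y$, taken through a linear operator $\A$, by solving
\begin{equation}\label{eq:f}
f^*=\inf_{r,U,V}\Big\{f(U,V)\equiv\tfrac12\|Y-\A(UV^T)\|_2^2+\lambda\sum_{i=1}^r\|U_i\|_u\|V_i\|_v\Big\},
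\end{equation}
where $\lambda>0$ and the norm $\|\cdot\|_v$ contains a TV term.

The central result of \cite{HV} is that a local minimum of \eqref{eq:f} with a zero column is global. As its authors point out, first-order methods only reach critical points, and certifying or escaping such a point calls for the solution of a \textit{\textbf{polar problem}}. For Euclidean norms this is a singular value computation. For TV no method of solution was given. The basic computational question therefore remained: how much time does it take to find a factorization that is globally optimal up to a prescribed factor?

Here we answer this question with an algorithm and a nearly matching lower bound, summarized in Table~\ref{tab:main}. Both are governed by the single quantity
\begin{equation}\label{eq:tau}
\tau(N,\alpha)=\frac{\ln^2N}{\alpha^2-1}.
\end{equation}
A ratio $\alpha$ is attainable in time $\exp(O(\tau))$ times a polynomial, with no assumption on the data, the measurements, or the initialization. Under the Exponential Time Hypothesis (ETH), the exponent $\tau$ cannot be replaced by $\tau^{1-\eta}$ for any $\eta>0$.

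\begin{table}[ht]
\caption{Complexity of \eqref{eq:f} on the pixel grid for $\|u\|_u=\|u\|_2$ and $\|v\|_v=\|v\|_{TV}+\nu\|v\|_2$, up to polynomial factors. Here $\eta>0$ is arbitrary and $\beta=\beta(\eta)>0$.}
\label{tab:main}
\centering
\begin{tabular}{c|c|c}
\hline
Ratio to the global minimum & Sufficient time & Insufficient time under ETH\\
\hline
$1+\epsilon$, \ $N^{-1/100}\le\epsilon\le1$ & $\exp(O(\epsilon^{-1}\log^2N))$ & $\exp((\epsilon^{-1}\log^2N)^{1-\eta})$\\
Any constant greater than $1$ & $N^{O(\log N)}$ & $N^{(\log N)^{1-\eta}}$\\
$(\log N)^\beta$ & $N^{O((\log N)^{1-2\beta})}$ & $N^{(\log N)^{1-\eta}}$\\
$O(\sqrt{\log N})$ & Polynomial & ---\\
\hline
\end{tabular}
\end{table}

The algorithm represents the residual as a vector-valued flow on the pixel graph. An average of $O(\epsilon^{-1}\log N)$ edge values of this flow then determines a nearly optimal new column. The lower bound rests on a new property of planar TV. A single contour can store nearly $\log^2N$ independent symbols, which a linear map can read, and no image of the same total variation can substantially amplify the readings. This allows a constraint satisfaction problem of size nearly $\log^2N$ to be placed inside an $N$-pixel image.

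\section{Mathematical Background \& Prior Work}

Problem \eqref{eq:f} is tied to the projective tensor norm and its polar \cite{BMP,Bach,HV},
\begin{equation}\label{eq:polar}
\Omega(X)=\inf_{UV^T=X}\sum_i\|U_i\|_u\|V_i\|_v,\qquad
\Omega^\circ(Z)=\max_{\|u\|_u\le1,\ \|v\|_v\le1}u^TZv=\max_{\|v\|_v\le1}\|Zv\|_u^\circ ,
\end{equation}
where $\|\cdot\|_u^\circ$ is the dual norm. Directly from these definitions,
\begin{equation}\label{eq:convex}
\langle Z,X\rangle\le\Omega^\circ(Z)\,\Omega(X),\qquad
f^*=\min_X\ \tfrac12\|Y-\A(X)\|_2^2+\lambda\Omega(X).
\end{equation}
By \cite{HV}, a first-order optimal point of \eqref{eq:f} is global if $\Omega^\circ(\A^*(Y-\A(UV^T)))\le\lambda$, and in general this polar value bounds its suboptimality. That paper also proposes semidefinite upper bounds on the polar, without an approximation ratio for TV. A detailed theory of the factorized landscape is now available when $\Omega$ is the nuclear norm \cite{LZT,CSP,OPY,MZ}, but it relies on both factor norms being Euclidean.

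\subsection{The Polar Problem as an Operator Norm}

Computing $\Omega^\circ$ amounts to computing an operator norm. For pairs of $l_p$ norms with $p\ge2$, Grothendieck-type inequalities give constant ratios \cite{KN,BGGLT}. Bach \cite{Bach} obtains constant ratios for norms with diagonal quadratic representations, and dimension-dependent ratios more generally. For TV, the best ratio we can extract from earlier work is $O(\log N)$, by R\"acke's oblivious routing \cite{Racke}. We know of no earlier approximation scheme or lower bound for TV factorization.

Our algorithm builds on three existing ideas. The first is to enumerate short averages of vectors, using Maurey's empirical method \cite{Pisier}. Brand\~ao and Harrow \cite{BH} used this to estimate operator norms with an \emph{additive} error proportional to the norm of a factorization through $l_1$. For TV, such a factorization is a flow, and a bound on the flow makes the error multiplicative. The second is the heat kernel and entropy argument with which Gurel-Gurevich, Nachmias, and Sachdeva \cite{GNS} bound the localization of electrical flows (see \cite{SER} for its use in routing). We adapt it in Appendix~\ref{app:flow} to bound the flow, and claim no novelty for that lemma. The third is to turn an approximate polar oracle into an approximate minimizer, by conditional gradient steps \cite{Bach,YZS} or by the ellipsoid method \cite{GLS,CV}.

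\subsection{Quasi-Polynomial Lower Bounds}

We use ETH in the form that 3SAT formulas with $t$ clauses cannot be decided in time $2^{o(t)}$ \cite{IPZ}. Quasi-polynomial lower bounds are known for free games \cite{AIM}, for the $2\to4$ norm \cite{BBHKSZ}, and for a labeled version of minimum cut \cite{JLMPS}. In our problem the graph is the square grid, and the instance can only be encoded in a linear map.

Our starting point is a \textit{\textbf{projection game}}. This is a bipartite multigraph with $m$ edges, in which each edge $e=(i,o)$ carries a partial map $\pi_e:[R]\to[R]$, where $[R]=\{1,\dots,R\}$. A labeling $a$ of the vertices satisfies $e$ if $\pi_e(a_i)=a_o$. The value of the game, $\val$, is the largest fraction of edges that one labeling satisfies.

\begin{proposition}[Moshkovitz and Raz \cite{MR}]\label{prop:MR}
There is a constant $c\ge1$ with the following property. For any $\delta\in(0,1/2]$, which may depend on $t$, a 3SAT formula with $t$ clauses can be transformed in time $\poly(t,m,R)$ into a projection game with $m\le t^{1+o(1)}\delta^{-c}$ and $\ln R\le\delta^{-c}$. The game has value $1$ if the formula is satisfiable, and value at most $\delta$ otherwise.
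\end{proposition}

\section{Total Variation Matrix Factorization Problem}

\subsection{Total Variation Regularizers}

Let $G$ be a connected simple graph on $N\ge2$ pixels with edge weights $c_e>0$. Orient each edge $e=(i,j)$ arbitrarily, and write $\nabla_ev=v_i-v_j$ and $\|v\|_{TV}=\sum_ec_e|\nabla_ev|$. The \textit{\textbf{pixel grid}} is the $n\times n$ four-neighbor grid with unit weights, so that $N=n^2$. We consider the norms
\begin{equation}\label{eq:norms}
\|u\|_u=\|Hu\|_1+\nu_0\|u\|_2,\qquad
\|v\|_v=\|v\|_{TV}+\nu_1\|v\|_1+\nu_2\|v\|_2 .
\end{equation}
Here $H$ has at most $D^2$ rows, the weights are non-negative, and both expressions are assumed to be norms. The first one includes every combination of $l_1$, TV, and $l_2$ penalties. The objective in \cite{HV} also allows an unpenalized linear background term. It is eliminated by projecting $Y$ and $\A$ onto the orthogonal complement of its range.

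One parameter measures the strength of the $l_2$ term on the spatial factor. Write $\bar v$ for the mean of $v$.

\begin{definition}
A number $s\ge0$ is a \textit{\textbf{Sobolev constant}} for $\|\cdot\|_v$ if
$\nu_2\|v-\bar v\one\|_2\le s\,(\|v\|_{TV}+\nu_1\|v\|_1)$ for all $v$.
\end{definition}

All inputs are rational, and a Sobolev constant is supplied with them. We write $\poly$ for a polynomial in the input length, $\e_a$ for a coordinate vector, and $(x)_+=\max\{x,0\}$.

\subsection{Properties of the Regularizer}

\begin{proposition}\label{prop:basic}
The norms \eqref{eq:norms} have the following properties.
\begin{enumerate}
\item On the pixel grid, $s=\nu_2/2$ is a Sobolev constant.
\item Let $\kappa=\sqrt{2\ln(N+1)}$ if $\|\cdot\|_u=\|\cdot\|_2$, and $\kappa=2\ln(N+1)$ otherwise. Put $K=2(2+s)\kappa$. For every $Z$, one second-order cone program yields a set $\W\subset\R^D$ of $O(N^2)$ vectors such that
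\begin{equation}\label{eq:W}
\{Zv:\|v\|_v\le1\}\subset\operatorname{conv}\W,\qquad
\max_{w\in\W}\|w\|_u^\circ\le K\,\Omega^\circ(Z).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

The first property is the classical planar Sobolev inequality. It shows that, for fixed weights, $s$ does not grow with the image.

\section{Theoretical Analysis}

\subsection{The Complexity of Global Optimality}

An \textit{\textbf{$\alpha$-approximation}} is a factorization, with any number of columns, that satisfies $f(U,V)\le\alpha f^*$.

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:f} with the norms \eqref{eq:norms} and arbitrary $Y$, $\A$, and $\lambda>0$.
\begin{enumerate}
\item If $\|\cdot\|_u=\|\cdot\|_2$, then for every $\alpha>1$ an $\alpha$-approximation can be computed deterministically in time
\[\poly\cdot\exp\big(O((1+s)^2\,\tau(N,\alpha))\big).\]
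\item In general, for every $\epsilon\in(0,1]$ a $(1+\epsilon)$-approximation can be computed deterministically in time
\[\poly\cdot\exp\big(O((1+s)^2\epsilon^{-2}\ln^3N\,\ln(2D))\big).\]
\end{enumerate}
The polar \eqref{eq:polar} can be approximated with the same ratios in the same times.
\end{theorem}

The proof is in Section~\ref{sec:alg}. For the converse, call a ratio $\alpha(N)>1$ \textit{\textbf{regular}} if it is a rational number computable in time $\poly(N)$, and if, for large $n$, the quantity $\alpha(n^2)^2-1$ falls by at most a factor of two when $n$ increases by one. Rational constants are regular.

\begin{theorem}\label{thm:lower}
Assume ETH. For every $\eta\in(0,1/2]$ there is a $\beta>0$ with the following property. Fix a rational $\nu>0$, and let $\alpha(N)$ be a regular ratio such that, for all large $N$,
\[1+N^{-1/100}\le\alpha(N)\le(\ln N)^\beta .\]
On the pixel grid, with $\|u\|_u=\|u\|_2$ and $\|v\|_v=\|v\|_{TV}+\nu\|v\|_2$, no algorithm computes an $\alpha(N)$-approximation of \eqref{eq:f}, or approximates the polar within $\alpha(N)$, in time
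\[\poly\cdot\exp\big(\tau(N,\alpha(N))^{1-\eta}\big).\]
This holds even for instances with $D\le N$ that have a global minimizer with one column.
\end{theorem}

\begin{corollary}\label{cor:main}
Assume ETH, and take the norms of Theorem~\ref{thm:lower}. Every constant ratio greater than $1$ is attainable in time $\poly\cdot N^{O(\log N)}$, and none is attainable in time $\poly\cdot N^{(\log N)^{1-\eta}}$ for any $\eta>0$. The best ratio attainable in polynomial time lies between $(\log N)^{\Omega(1)}$ and $O(\sqrt{\log N})$.
\end{corollary}
\begin{proof}
Apply both theorems with constant $\alpha$. Then apply Theorem~\ref{thm:upper} with $\alpha=1+\lceil\sqrt{\ln N}\rceil$ and Theorem~\ref{thm:lower} with $\alpha=\lfloor(\ln N)^\beta\rfloor$.
\end{proof}

We prove Theorem~\ref{thm:lower} in the next two subsections.

\subsection{Storing a Labeling in a Contour}

Consider a contour that crosses the image from left to right, and write its height as a number with $J$ digits. Each digit can change frequently at little cost in length, provided that the distance between changes is much larger than the place value of the digit. If every digit cycles through its own list of $B$ labels, the contour stores $JB$ labels. Yet $\ln N$ exceeds $J$ only by a logarithmic factor. This family of contours was suggested by the geodesics of diamond graphs \cite{NR}.

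The difficulty is that an arbitrary image need not resemble a contour. By placing all of its variation in the columns that hold one label, it can amplify the reading of that label by a factor of $B$. If this could be done for all $J$ digits at once, the encoding would be useless. The next result shows that the total excess, over all digits together, is at most $B$.

\begin{proposition}\label{prop:contour}
Let $J,B,R$ be positive integers, $\nu\ge0$, and $\xi\in(0,1]$. Let $q$ be a multiple of $B$ with $q\ge16(1+\nu)^2RJ/\xi^2$, and let $n\ge q^{2J+3}$. On the $n\times n$ pixel grid there are rational linear maps $T_0:\R^N\to\R$ and $T_{j,b}:\R^N\to\R^R$, for $(j,b)\in[J]\times[B]$, computable in time $\poly(n)$, with the following properties.
\begin{enumerate}
\item For every choice of labels $a_{j,b}\in[R]$ there is an image $v\ge0$ with
\[\|v\|_{TV}+\nu\|v\|_2\le1+\xi,\qquad T_0v=1,\qquad T_{j,b}v=\e_{a_{j,b}}\ \text{ for all }(j,b).\]
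\item Every image with $\|v\|_{TV}\le1$ satisfies
\begin{equation}\label{eq:excess}
\sum_{j,b}\big(\|T_{j,b}v\|_1-1\big)_+\le B\,(1-|T_0v|).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Construction.} Put $n_0=q^{2J+3}$. The maps use only the pixels $(x,y)\in[n_0]^2$. Let $v_x=(v(x,y))_{y\in[n_0]}$ be the $x$th column of this square. For $w\in\R^{n_0}$ and a function $\phi$ on $\{0,\dots,n_0\}$ with $\phi(0)=\phi(n_0)=0$, define
\begin{equation}\label{eq:parts}
[\phi,w]=\sum_{y=1}^{n_0-1}\phi(y)\big(w(y)-w(y+1)\big)=\sum_{y=1}^{n_0}\big(\phi(y)-\phi(y-1)\big)w(y).
\end{equation}
For $j\in[J+1]$, let $\Phi_j$ be the set of such functions that satisfy $|\phi(y)|\le1$ and $|\phi(y)-\phi(y-1)|\le q^{-2j}$ for all $y$. Thus $\Phi_1\supset\dots\supset\Phi_{J+1}$.

For $a\in[R]$, let $\phi_a:\R\to[0,1]$ be the $q$-periodic function that equals $(1-\operatorname{dist}(y,[3a,3a+1]))_+$ on $[0,q]$. Set $\phi_{j,a}(y)=\phi_a(y/q^{2j})$. Since $q\ge3R+2$, the functions $\phi_a$ vanish at multiples of $q$ and are non-zero on disjoint open sets. They are piecewise linear with slopes at most one in absolute value. Hence
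\begin{equation}\label{eq:signs}
\sum_{a=1}^R\pm\phi_{j,a}\in\Phi_j\quad\text{for every choice of signs.}
\end{equation}
For $j\in[J]$, divide the columns into consecutive blocks of $q^{2j+1}$, and color the blocks cyclically with the colors $1,\dots,B$. Let $b_j(x)$ be the color of column $x$, and let $C_{j,b}=\{x:b_j(x)=b\}$. The period $Bq^{2j+1}$ divides $n_0$, so $|C_{j,b}|=n_0/B$. Define
\[
T_0v=\sum_{x=1}^{n_0}[\phi_{J+1,1},v_x],\qquad
(T_{j,b}v)_a=B\sum_{x\in C_{j,b}}[\phi_{j,a},v_x].
\]

\textit{Proof of 1).} Define the height function
\[h(x)=3q^{2J+2}+\sum_{j=1}^J3\,a_{j,b_j(x)}\,q^{2j},\]
and let $v=\one_S/n_0$, where $S=\{(x,y):x\le n_0,\ y\le h(x)\}$. In $h(x)/q^{2j}$, the terms above level $j$ are multiples of $q$, and those below level $j$ add up to at most $3R/(q^2-1)\le1$. Therefore $\phi_{j,a}(h(x))$ equals $1$ for $a=a_{j,b_j(x)}$ and $0$ for every other $a$. In the same way, $\phi_{J+1,1}(h(x))=1$ and $h(x)\le4n_0/q<n_0$. Since $[\phi,v_x]=\phi(h(x))/n_0$, the maps take the stated values.

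The boundary of $S$ contains $n_0$ vertical edges. The $j$th term of $h$ changes at most $n_0/q^{2j+1}$ times, each time by at most $3Rq^{2j}$. Including the right side of $S$, the boundary therefore contains at most $(3RJ+4)n_0/q$ horizontal edges. Also $|S|\le4n_0^2/q$. By the choice of $q$,
\[\|v\|_{TV}+\nu\|v\|_2\le1+\frac{3RJ+4}{q}+\frac{2\nu}{\sqrt q}\le1+\xi .\]

\textit{Proof of 2).} Let $\Delta_{\rm ver}$ and $\Delta_{\rm hor}$ be the variation of $v$ over the vertical and horizontal edges of $[n_0]^2$, so that $\Delta_{\rm ver}+\Delta_{\rm hor}\le1$. Define
\[\omega_j(x)=\max_{\phi\in\Phi_j}[\phi,v_x],\]
which measures the variation of column $x$ that is visible at scale $q^{2j}$. Then $\omega_1\ge\dots\ge\omega_{J+1}\ge0$. The first expression in \eqref{eq:parts} gives
\begin{equation}\label{eq:ends}
\sum_x\omega_1(x)\le\Delta_{\rm ver}\le1,\qquad\text{while}\qquad\sum_x\omega_{J+1}(x)\ge|T_0v|
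\end{equation}
because $\pm\phi_{J+1,1}\in\Phi_{J+1}$. The second expression gives $|\omega_j(x+1)-\omega_j(x)|\le q^{-2j}\|v_{x+1}-v_x\|_1$. Thus $\omega_j$, as a function of $x$, has total variation at most $q^{-2j}\Delta_{\rm hor}$.

It follows that the variation visible at level $j+1$ is spread almost evenly among the colors of level $j$. Indeed, within one period of the coloring $b_j$, every value of $\omega_{j+1}$ is at most its mean over the period plus its variation over the period. Each period contains $q^{2j+1}$ columns of color $b$. Summing over periods and using $B\le q$, we obtain
\begin{equation}\label{eq:even}
B\sum_{x\in C_{j,b}}\omega_{j+1}(x)\le\sum_x\omega_{j+1}(x)+Bq^{2j+1}q^{-2j-2}\Delta_{\rm hor}\le\Delta_{\rm ver}+\Delta_{\rm hor}\le1 .
\end{equation}
By \eqref{eq:signs}, $\|T_{j,b}v\|_1\le B\sum_{x\in C_{j,b}}\omega_j(x)$. Together with \eqref{eq:even}, this gives
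\[\big(\|T_{j,b}v\|_1-1\big)_+\le B\sum_{x\in C_{j,b}}\big(\omega_j(x)-\omega_{j+1}(x)\big).\]
Summed over $b$ and $j$, the right side telescopes to $B\sum_x(\omega_1(x)-\omega_{J+1}(x))$. Now \eqref{eq:ends} gives \eqref{eq:excess}.
\end{proof}

\subsection{From Projection Games to the Polar Problem}

To test a labeling by a Euclidean norm, we view a projection game as a linear operator, following Dinur and Steurer \cite{DS}.

\begin{proposition}\label{prop:gap}
Consider a projection game with $m\le JB$ edges and label set $[R]$. With the parameters of Proposition~\ref{prop:contour} and the norms of Theorem~\ref{thm:lower}, one can construct in time $\poly(n)$ a matrix $Z\in\R^{(1+mR)\times N}$ such that $\Omega^\circ(Z)\ge1$ and
\begin{align*}
\val=1\ &\implies\ \Omega^\circ(Z)\ge\sqrt{4B^2+m}\,/(1+\xi),\\
\val\le\delta\le B^2/m\ &\implies\ \Omega^\circ(Z)\le\sqrt{4B^2+\delta m}.
\end{align*}
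\end{proposition}

\begin{proof}
Extend $\pi_e$ linearly to $\R^R$, sending $\e_a$ to $\e_{\pi_e(a)}$, or to $0$ if $\pi_e(a)$ is undefined. Let $d_i$ and $d_o$ denote the degrees of the vertices. For $z=(z_e)\in(\R^R)^m$, set
\[
x_i=\frac1{d_i}\sum_{e\ni i}z_e,\qquad
y_o=\frac1{d_o}\sum_{e=(i,o)}\pi_ex_i,\qquad
(\Gamma z)_e=y_o\ \text{ for }e=(i,o).
\]
The linear map $\Gamma$ has three properties.
\begin{itemize}
\item[(a)] If a labeling $a$ satisfies every edge and $z_e=\e_{a_i}$ for each $e=(i,o)$, then $y_o=\e_{a_o}$. Hence $\|\Gamma z\|_2^2=m$.
\item[(b)] If $\|z_e\|_1\le1$ for all $e$, then $\|\Gamma z\|_2^2\le m\val$. To see this, note that $\|x_i\|_1\le1$ and $\|y_o\|_1\le1$, so that $\|\Gamma z\|_2^2\le\sum_od_o\|y_o\|_\infty$. Label each $o$ by a coordinate of $y_o$ of largest absolute value. Label each $i$ at random, choosing $a$ with probability at least $|x_i(a)|$. The expected number of satisfied edges is at least $\sum_od_o\|y_o\|_\infty$.
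\item[(c)] For all $z$, $\|\Gamma z\|_2\le\|\Gamma z\|_1\le\sum_e\|z_e\|_1$. Indeed, $\Gamma$ averages blocks over the edges at each left vertex, applies the maps $\pi_e$, and averages over the edges at each right vertex. Each step is an $l_1$ contraction.
\end{itemize}

Assign a distinct pair $(j,b)$ to each edge $e$, and write $T_e$ for the corresponding map. Define $Z$ by
\[Zv=\big(2B\,T_0v,\ \Gamma((T_ev)_e)\big).\]
Part 1) of Proposition~\ref{prop:contour} gives $\Omega^\circ(Z)\ge2B/(1+\xi)\ge1$ for every game. Combined with (a), it gives the first implication.

For the second, let $\|v\|_v\le1$ and put $p=|T_0v|$, which lies in $[0,1]$ by \eqref{eq:excess}. Split $T_ev=z_e'+z_e''$, where $z_e'=T_ev/\max\{1,\|T_ev\|_1\}$. By \eqref{eq:excess}, $\sum_e\|z_e''\|_1\le B(1-p)$. Applying (b) to $z'$ and (c) to $z''$ gives
\[\|Zv\|_2^2\le4B^2p^2+\big(\sqrt{\delta m}+B(1-p)\big)^2 .\]
The right side is convex in $p$. It equals $4B^2+\delta m$ at $p=1$, and it is at most $4B^2$ at $p=0$.
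\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\beta=\eta/(10c)$, with $c$ from Proposition~\ref{prop:MR}. Consider a 3SAT formula with $t$ clauses. All estimates below are for sufficiently large $t$.

\textit{The grid.} Write $\sigma=\alpha(N)^2-1$ and $\tau=\ln^2N/\sigma$. Since $\tau\ge(\ln N)^{2-2\beta}$ for large $N$, there is a smallest $n\ge2$ for which $N=n^2$ gives $\tau\ge t^{1+\eta}$. Fix this $n$, which tends to infinity with $t$. By regularity, $\tau\le3t^{1+\eta}$. The two bounds on $\alpha$ now imply
\begin{equation}\label{eq:sizes}
\ln N\le t^{0.9},\qquad t\le\tau\le N^{1/75},\qquad \sigma\le t^{2\beta},\qquad 1/\sigma\le\tau\le3t^{3/2}.
\end{equation}

\textit{The game.} Apply Proposition~\ref{prop:MR} with $\delta=1/(80\alpha^2)$, so that $\delta^{-c}=O((\ln N)^{\eta/5})$. After taking disjoint copies of the game if necessary,
\[t\le m\le t^{1+\eta/4},\qquad\ln R=O((\ln N)^{\eta/5}).\]
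Choose
\[B=\Big\lfloor\sqrt{m/(20\sigma)}\Big\rfloor,\qquad J=\lceil m/B\rceil,\qquad\xi=\frac{\sigma}{8\alpha^2},\]
and let $q$ be the smallest integer allowed by Proposition~\ref{prop:contour}. Since $m\ge20\sigma$,
\begin{equation}\label{eq:B}
\delta m\le\frac m{80\sigma}\le B^2\le\frac m{20\sigma}.
\end{equation}

\textit{The construction fits in the grid.} By \eqref{eq:sizes}, we have $B,J\le t^2$ and $1/\xi\le32t^{3/2}$, so $q\le Rt^6$. Consequently, both $\ln q=O(t^{\eta/5})$ and $\ln q\le(0.08+o(1))\ln N$. By \eqref{eq:B},
\[m/B\le9\sqrt{m\sigma}=9\sqrt{m/\tau}\,\ln N\le9t^{-3\eta/8}\ln N .\]
Hence
\[(2J+3)\ln q\le\frac{2m}B\ln q+5\ln q\le(0.4+o(1))\ln N<\ln n .\]
Proposition~\ref{prop:gap} therefore applies. It gives a matrix $Z$ with $D=1+mR\le1+q^2\le N$ rows.

\textit{The gap.} Let $P=\Omega^\circ(Z)$. Then $P\ge P_1\equiv\sqrt{4B^2+m}/(1+\xi)$ if the formula is satisfiable, and $P\le P_0\equiv\sqrt{4B^2+\delta m}$ otherwise. By \eqref{eq:B} and $\delta\le1/80$,
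\[\frac{4B^2+m}{4B^2+\delta m}\ge1+\frac{(1-\delta)m}{5B^2}\ge1+3\sigma .\]
It follows that
\begin{equation}\label{eq:ratio}
\frac{(1-\xi)^2P_1^2}{P_0^2}\ge(1+3\sigma)(1-4\xi)\ge1+\tfrac32\sigma>\alpha^2 .
\end{equation}
Thus approximating the polar within $\alpha$ decides the formula.

For the factorization problem, take $\A(X)=\langle Z,X\rangle$, $Y=1$, and $\lambda=\xi$. The smallest value of $\Omega(X)$ subject to $\langle Z,X\rangle=w$ is $|w|/P$, and one column attains it. Since $P\ge1$,
\[f^*=\min_w\Big\{\tfrac12(1-w)^2+\frac{\xi|w|}P\Big\}=\frac\xi P-\frac{\xi^2}{2P^2}\in\Big[(1-\xi)\frac\xi P,\ \frac\xi P\Big].\]
If the formula is satisfiable, an $\alpha$-approximation has objective at most $\alpha\xi/P_1$. Otherwise every factorization has objective at least $(1-\xi)\xi/P_0$, which is larger by \eqref{eq:ratio}.

\textit{The running time.} Finding $n$ and constructing the instance take time $\poly(N)=\exp(O(t^{0.9}))$. Also $\tau^{1-\eta}\le3t^{1-\eta^2}$. An algorithm with the stated running time would therefore decide 3SAT in time $2^{o(t)}$.
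\end{proof}

The proof has two further consequences. First, for $\alpha=1+1/\lfloor N^{1/100}\rfloor$ it gives $N=\poly(t)$. Hence there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Second, use the same $Z$ as the data of a denoising problem, with $\A$ the identity and $P_0<\lambda<P_1$. If $P\le\lambda$, the zero factorization is a global minimum by \eqref{eq:convex}. If $P>\lambda$, small multiples of a maximizing pair in \eqref{eq:polar} decrease $f$. So it is coNP-hard to decide whether a point with a zero column is a local minimum, which is the hypothesis of the optimality theorem in \cite{HV}.

\section{Minimization Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm:upper}. An \textit{\textbf{$\alpha$-oracle}} takes $Z$ and returns $(u,v)$ with $\|u\|_u\le1$, $\|v\|_v\le1$, and $u^TZv\ge\Omega^\circ(Z)/\alpha$. We construct such an oracle and then use it to generate columns.

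The convex subproblems below are quadratic or second-order cone programs, and we describe them as being solved exactly. It suffices to solve the program for $\W$ within a factor of two, which doubles $K$, and the others to polynomially many bits. This takes polynomial time \cite{GLS}.

\subsection{Solving the Polar Problem}

For fixed $u$, the polar problem is convex in $v$. Algorithm~\ref{alg:polar} therefore only needs a short list of candidates for $u$. We assume $Z\ne0$, since otherwise any feasible pair is optimal.

\begin{algorithm}[ht]
\caption{\bf (Polar Approximation)}\label{alg:polar}
\begin{algorithmic}
\STATE \textbf{Input:} $Z$ and an integer $k\ge1$.
\STATE Compute the set $\W$ of Proposition~\ref{prop:basic}.
\FOR{each $(w_1,\dots,w_k)\in\W^k$ with $\zeta=\frac1k\sum_jw_j\ne0$}
\STATE Choose $u$ maximizing $\langle u,\zeta\rangle$ subject to $\|u\|_u\le1$.
\STATE Choose $v$ maximizing $u^TZv$ subject to $\|v\|_v\le1$.
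\ENDFOR
\STATE Return the pair with the largest value of $u^TZv$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:oracle}
Suppose that $\W$ satisfies \eqref{eq:W}, and let $P=\Omega^\circ(Z)$. Algorithm~\ref{alg:polar} runs in time $\poly\cdot N^{O(k)}$. If $\|\cdot\|_u=\|\cdot\|_2$, its output satisfies $u^TZv\ge P/\sqrt{1+K^2/k}$. In general, it satisfies $u^TZv\ge(1-2\gamma)P$, where $\gamma=K\big(1+\sqrt{2\ln(2D^2)}\big)/\sqrt k$.
\end{proposition}

\begin{proof}
Choose $\hat v$ with $\|\hat v\|_v\le1$ such that $z=Z\hat v$ has $\|z\|_u^\circ=P$. A candidate $u$ leads to a value of at least $\langle u,z\rangle$. By \eqref{eq:W}, $z$ is the mean of a probability distribution on $\W$. Let $\zeta$ be the average of $k$ independent samples from it.

In the Euclidean case, put $\alpha=\sqrt{1+K^2/k}$. Then $\E\|\zeta\|_2^2\le P^2+K^2P^2/k=\alpha^2P^2$, and so
\[\E\langle\zeta,z\rangle=P^2\ge(P/\alpha)\,\E\|\zeta\|_2 .\]
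The event $\zeta=0$ contributes to neither side and has probability less than one. Hence some non-zero outcome satisfies $\langle\zeta/\|\zeta\|_2,z\rangle\ge P/\alpha$.

In general, the dual unit ball is $\{H^Ta+\nu_0b:\|a\|_\infty\le1,\ \|b\|_2\le1\}$. Write each $w\in\W$ as $H^Ta+\nu_0b$ with $\|a\|_\infty,\|b\|_2\le KP$, and let $\bar a$ and $\bar b$ be the corresponding sample averages. Hoeffding's maximal inequality and a variance bound give
\[\E\|\zeta-z\|_u^\circ\le\E\|\bar a-\E\bar a\|_\infty+\E\|\bar b-\E\bar b\|_2\le\gamma P .\]
We may assume that $\gamma<1/2$. Some outcome then has $\|\zeta-z\|_u^\circ\le\gamma P$, and in particular $\zeta\ne0$. Its candidate satisfies $\langle u,z\rangle\ge\|\zeta\|_u^\circ-\gamma P\ge(1-2\gamma)P$.
\end{proof}

\subsection{Generating the Columns}

Let $d$ be the number of entries of $Y$. Choose $\rho$ such that $\|\A(uv^T)\|_2\le\rho\|u\|_u\|v\|_v$ for all $(u,v)$, and set $\chi=1+\rho\|Y\|_2/\lambda$. One can always choose $\rho$ so that $\ln\chi$ is polynomial in the input length.

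\begin{algorithm}[ht]
\caption{\bf (Column Generation)}\label{alg:columns}
\begin{algorithmic}
\STATE \textbf{Input:} $Y$, $\A$, $\lambda$, and $r$. Start with empty factors.
\FOR{$i=1$ \textbf{to} $r$}
\STATE Call the oracle on $Z=\A^*(Y-\A(UV^T))$ to obtain $(u,v)$.
\STATE Set $(U,V)\leftarrow([(1-\gamma)U,\ wu],\ [V,\ v])$, choosing $\gamma\in[0,1]$ and $w\ge0$ to minimize $f$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:columns}
Given an $\alpha$-oracle and $\epsilon\in(0,1]$, a $(1+\epsilon)\alpha$-approximation of \eqref{eq:f} is obtained by either of the following:
\begin{enumerate}
\item Algorithm~\ref{alg:columns} with $r=\lceil16\alpha\chi^3/\epsilon\rceil$ columns;
\item the ellipsoid method, with $O(d^2\ln(2\chi/\epsilon))$ oracle calls and additional time polynomial in the input length and $\ln(1/\epsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:columns}. \end{proof}

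The first method gives a number of columns that depends on the problem only through $\chi$. The second remains efficient when $\lambda$ is very small.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For part 1), put $\sigma=\alpha^2-1$, $\epsilon=\sigma/(4\alpha^2)$, and $k=\lceil2K^2/\sigma\rceil$. By Proposition~\ref{prop:oracle}, Algorithm~\ref{alg:polar} is an oracle with ratio
\[\sqrt{1+\sigma/2}=\alpha\sqrt{1-2\epsilon}\le\alpha(1-\epsilon).\]
Part 2) of Proposition~\ref{prop:columns} then gives a ratio of at most $\alpha(1-\epsilon^2)<\alpha$. Since $K^2=O((1+s)^2\ln N)$, the time $\poly\cdot N^{O(k)}$ is as stated.

For part 2), we have $K=O((1+s)\ln N)$, and $k=O(K^2\ln(2D)/\epsilon^2)$ gives a $(1+\epsilon/3)$-oracle. Apply Proposition~\ref{prop:columns} with accuracy $\epsilon/3$, and note that $(1+\epsilon/3)^2<1+\epsilon$.
\end{proof}

\section{Applications in Image Processing}

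The two regularizers used in the experiments of \cite{HV} look similar, but under ETH they have different complexities.

\subsection{Neural Calcium Imaging Segmentation}

Here the temporal factor has norm $\|u\|_1+\nu_0\|u\|_2$, with $\nu_0\le2.5$ in the reported experiments. The $l_1$ term allows us to sample coordinates in place of edges.

\begin{proposition}\label{prop:ptas}
Let $\|u\|_u=\|u\|_1+\nu_0\|u\|_2$, and let $\|\cdot\|_v$ be as in \eqref{eq:norms}, with arbitrary weights. For $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximation of \eqref{eq:f} can be computed in time $\poly\cdot(2D)^{O(1+\nu_0^2/\epsilon^2)}$. The same holds with non-negativity constraints on either or both factors.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ptas}. \end{proof}

\subsection{Hyperspectral Compressed Recovery}

Here the spectral factor is Euclidean and the spatial factor has no $l_1$ term. This is the regularizer of Theorem~\ref{thm:lower}, so Table~\ref{tab:main} gives its worst-case complexity over data and measurement operators. The absence of the $l_1$ term is essential. For any fixed $\nu_1>0$ on the pixel grid, the set $\W=\{\pm Z\e_i/\nu_1:i\in[N]\}$ satisfies \eqref{eq:W} with the constant $K=(4+\nu_1+\nu_2)/\nu_1$. Propositions~\ref{prop:oracle} and~\ref{prop:columns} then give a $(1+\epsilon)$-approximation in time $\poly\cdot N^{O(1/\epsilon)}$.

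\section{Conclusions}

Matrix factorization with fixed TV and Euclidean penalties can be solved to any fixed relative accuracy in quasi-polynomial time. Under ETH, the dependence on both image size and accuracy is essentially optimal, regardless of how many columns an algorithm uses. These are worst-case results, and the enumeration is not practical at high accuracy. Three questions remain: the exact power of $\log N$ attainable in polynomial time, whether the constant-ratio lower bound persists when $\A$ is the identity, and whether Theorem~\ref{thm:upper} extends to two non-negative factors without an $l_1$ penalty.

\appendices

\section{Upper Bounding the Polar by a Flow}\label{app:flow}

The entropy estimate in the following proof is the one used in \cite{GNS}. For a general norm, the conclusion also follows from \cite{Racke}, up to a constant.

\begin{lemma}\label{lem:flow}
Let $g(v)=\sum_ec_e|\nabla_ev|$ on a connected graph with $p\ge2$ vertices. Suppose that $\|Zv\|_u^\circ\le g(v)$ for all $v\in\R^p$. Then there are vectors $W_e$ such that
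\[Zv=\sum_ec_e(\nabla_ev)W_e\ \text{ for all }v,\qquad\|W_e\|_u^\circ\le\kappa_p .\]
Here $\kappa_p=2\ln p$ for a general norm, and $\kappa_p=\sqrt{2\ln p}$ for the Euclidean norm.
\end{lemma}

\begin{proof}
For $X\in\R^{D\times p}$, let $\nabla_eX$ be the difference of the columns at the ends of $e$. We claim that
\begin{equation}\label{eq:flowclaim}
\langle Z,X\rangle\le\kappa_p\sum_ec_e\|\nabla_eX\|_u .
\end{equation}
Since $Z\one=0$, the left side is a linear functional of $(c_e\nabla_eX)_e$. Given the claim, the Hahn--Banach theorem extends it to a functional $(z_e)\mapsto\sum_e\langle W_e,z_e\rangle$ with $\|W_e\|_u^\circ\le\kappa_p$. Taking $X=uv^T$ then proves the lemma.

To prove \eqref{eq:flowclaim}, choose lengths $l_e>\|\nabla_eX\|_u$ and put $\Lambda=\sum_ec_el_e$. Let $L$ be the graph Laplacian with weights $c_e/l_e$. Define the probability vector $\mu_i=\sum_{e\ni i}c_el_e/(2\Lambda)$, and let $M=\operatorname{diag}(\mu)$. The heat kernel $h^i_t=\exp(-tM^{-1}L)M^{-1}\e_i$ is positive for $t>0$, satisfies $\mu^Th_t^i=1$, and converges exponentially to $\one$. For a function $\psi$, write
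\[\mathcal I[\psi(h)]=2\sum_i\mu_i\int_0^\infty\psi(h_t^i)\,dt .\]
Since $\sum_i\mu_ih_t^i(h_t^i)^T=\exp(-2tM^{-1}L)M^{-1}$, integration gives
\begin{equation}\label{eq:resolution}
\mathcal I[hh^TL]=I-\one\mu^T .
\end{equation}

For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$. With $h=h^i_t$, the Cauchy--Schwarz inequality therefore gives
\[
g(h)^2\le\Big(\sum_{e=(j,k)}c_el_e\frac{h_j+h_k}2\Big)\Big(\sum_e\frac{c_e}{l_e}\nabla_eh\,\nabla_e\ln h\Big)=-\Lambda\,\frac d{dt}\sum_j\mu_jh_j\ln h_j .
\]
The last sum decreases from $\ln(1/\mu_i)$ to $0$. Thus $\mathcal I[g(h)^2]\le2\Lambda\sum_i\mu_i\ln(1/\mu_i)\le2\Lambda\ln p$.

By \eqref{eq:resolution} and $Z\one=0$,
\[\langle Z,X\rangle=\mathcal I[\langle Zh,XLh\rangle]\le\mathcal I\big[g(h)\,\|XLh\|_u\big].\]
For any norm, $XLh=\sum_e(c_e/l_e)(\nabla_eh)\nabla_eX$ has norm at most $g(h)$, so $\langle Z,X\rangle\le2\Lambda\ln p$. For the Euclidean norm, \eqref{eq:resolution} gives $\mathcal I[\|XLh\|_2^2]=\Tr(XLX^T)\le\Lambda$, so Cauchy--Schwarz gives $\langle Z,X\rangle\le\Lambda\sqrt{2\ln p}$. Letting $l_e$ decrease to $\|\nabla_eX\|_u$ proves \eqref{eq:flowclaim}.
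\end{proof}

\section{Supplementary Proofs}

\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}

\begin{proof}
1) We show that $\|v-\bar v\one\|_2\le\frac12\|v\|_{TV}$. Up to a constant, $v$ is the integral of the indicators of its upper level sets, and $\|v\|_{TV}$ is the integral of their total variations. It therefore suffices to take $v=\one_S$, for which $\|v-\bar v\one\|_2^2\le\min\{|S|,N-|S|,N/4\}$.

Suppose that $a$ rows and $b$ columns are non-constant, so that $\|v\|_{TV}\ge a+b$. If $a=n$ or $b=n$, the bound $N/4$ suffices. Otherwise there are both constant rows and constant columns, and all of them carry the same value. At most $ab\le(a+b)^2/4$ pixels carry the other value, which again suffices.

2) Let $P=\Omega^\circ(Z)$ and $Z_0=Z(I-\one\one^T/N)$, and put $g(v)=\|v\|_{TV}+\nu_1\|v\|_1$. Since $\|v-\bar v\one\|_1\le2\|v\|_1$,
\[\|Z_0v\|_u^\circ\le P\|v-\bar v\one\|_v\le(2+s)P\,g(v).\]
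If $\nu_1>0$, add a vertex joined to every pixel with weight $\nu_1$, and extend $v$ and $Z_0$ by zero at that vertex. Then $g$ is the TV of the enlarged graph. The bound $\|Z_0v\|_u^\circ\le(2+s)Pg(v)$ holds for every function on that graph, because both sides are unchanged by adding a constant. Lemma~\ref{lem:flow} gives
\[Z_0v=\sum_ec_e(\nabla_ev)W_e,\qquad\|W_e\|_u^\circ\le(2+s)\kappa P .\]
Such vectors are found by minimizing $\max_e\|W_e\|_u^\circ$ subject to these linear equations, which is a second-order cone program.

Put $W_0=Z\one/\|\one\|_v$, so that $\|W_0\|_u^\circ\le P$. Then
\[Zv=\bar v\|\one\|_v\,W_0+\sum_ec_e(\nabla_ev)W_e .\]
The absolute values of the coefficients sum to $\|\bar v\one\|_v+g(v)\le2\|v\|_v$. Hence $\W=\{\pm2W_0\}\cup\{\pm2W_e\}_e$ satisfies \eqref{eq:W}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:columns}}\label{app:columns}

\begin{proof}
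Let $y=\|Y\|_2$, which we may assume is positive. Let $\ell(X)=\frac12\|Y-\A(X)\|_2^2$, and let $\hat X$ be a minimizer in \eqref{eq:convex}. Either $\|\A(\hat X)\|_2\le y/2$, in which case $\ell(\hat X)\ge y^2/8$, or $\rho\,\Omega(\hat X)\ge y/2$. In both cases,
\begin{equation}\label{eq:flower}
f^*\ge y^2/(8\chi).
\end{equation}

1) Let $f_i$, $X_i$, and $\Theta_i$ be the objective, the product, and the sum of column penalties after $i$ steps. The objective never increases from $f_0=y^2/2$, so both $\Theta_i$ and $\Omega(\hat X)$ are at most $y^2/(2\lambda)$. Let $(u,v)$ be the oracle's answer to $Z=-\nabla\ell(X_i)$, and put $X'=\alpha\Omega(\hat X)uv^T$. Then
\[\langle Z,X'\rangle\ge\langle Z,\hat X\rangle,\qquad\|\A(X'-X_i)\|_2\le\rho\big(\alpha\Omega(\hat X)+\Theta_i\big)\le\alpha\chi y .\]
For any $\gamma\in[0,1]$, the algorithm may choose $w=\gamma\alpha\Omega(\hat X)$. Expanding the square and using the convexity of $\ell$ gives
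\[f_{i+1}\le(1-\gamma)f_i+\gamma\big(\ell(\hat X)+\alpha\lambda\Omega(\hat X)\big)+\tfrac12\gamma^2\alpha^2\chi^2y^2 .\]
The term in parentheses is at most $\alpha f^*$. Taking $\gamma=2/(i+2)$ and using induction, we get $f_r-\alpha f^*\le2\alpha^2\chi^2y^2/(r+2)$. By \eqref{eq:flower}, this is at most $16\alpha^2\chi^3f^*/r\le\epsilon\alpha f^*$.

2) Let $\psi(p)=\langle Y,p\rangle-\frac12\|p\|_2^2$. Run the ellipsoid method in $\R^d$, starting from the ball $\|p\|_2\le y$. If the current center $p$ lies outside this ball, separate it from the ball. Otherwise call the oracle on $\A^*(p)$ and record $a=uv^T$. If $\langle p,\A(a)\rangle>\lambda$, cut with the constraint $\langle\cdot,\A(a)\rangle\le\lambda$. If not, \emph{accept} $p$ and keep the half-space $\langle\nabla\psi(p),\cdot-p\rangle\ge0$, stopping if $\nabla\psi(p)=0$. An accepted center has $\Omega^\circ(\A^*(p))\le\alpha\lambda$, so
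\[\psi(p)\le\ell(\hat X)+\langle\A^*(p),\hat X\rangle\le\alpha f^* .\]

Put $\gamma=\epsilon/(16\chi)$. After $O(d^2\ln(\chi/\gamma))$ steps, the ellipsoid has smaller volume than a ball of radius $\gamma y/\chi$. Let $\mathcal K$ consist of the points of the initial ball that satisfy $\langle p,\A(a)\rangle\le\lambda$ for all recorded $a$, and let $\hat p$ maximize $\psi$ on $\mathcal K$. The set $\mathcal K$ contains the ball of radius $y/\chi$ about the origin. Hence some point of $(1-\gamma)\hat p+\gamma\mathcal K\subset\mathcal K$ has been cut off. This can only have happened at an accepted center, where $\psi$ is at least as large as at that point. Since $\psi$ is concave and varies by at most $2y^2$ on the initial ball,
\[\psi(\hat p)\le\alpha f^*+2\gamma y^2\le(\alpha+\epsilon)f^* .\]
If the method stopped early, an accepted center maximizes $\psi$ on $\R^d$, and the same bound holds.

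The constraint $\|p\|_2\le y$ does not affect the maximum $\psi(\hat p)$, because the projection of $Y$ onto a closed convex set containing $0$ has norm at most $y$. By quadratic programming duality,
\[\psi(\hat p)=\min_{w\ge0}\ \tfrac12\Big\|Y-\sum_aw_a\A(a)\Big\|_2^2+\lambda\sum_aw_a ,\]
where the sums run over the recorded matrices. A solution of this program gives the required factorization.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ptas}}\label{app:ptas}

\begin{proof}
Impose any sign constraints in \eqref{eq:polar} as well. Then \eqref{eq:convex} and the proof of Proposition~\ref{prop:columns} remain valid, so it suffices to construct an oracle. Let $P>0$ be the polar value. Choose a feasible pair with $\|\hat u\|_1=1$, $\|\hat v\|_v=1$, and $\hat u^TZ\hat v=P\|\hat u\|_u$.

Draw $\operatorname{sign}(\hat u_i)\e_i$ with probability $|\hat u_i|$, and let $\zeta$ be the average of $k$ independent draws. Then $\zeta$ obeys the sign constraints, $\|\zeta\|_1=1$, $\E\zeta=\hat u$, and $\E\|\zeta\|_2\le\|\hat u\|_2+k^{-1/2}$. Therefore
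\[\E\,\zeta^TZ\hat v=P\|\hat u\|_u\ge\frac{P}{1+\nu_0/\sqrt k}\;\E\|\zeta\|_u .\]
Enumerate the at most $(2D)^k$ non-zero averages of $k$ signed coordinate vectors that obey the constraints. Normalize each one and optimize over $v$. By the last inequality, this is a $(1+\nu_0/\sqrt k)$-oracle. Take $k=1+\lceil9\nu_0^2/\epsilon^2\rceil$ and apply Proposition~\ref{prop:columns} with accuracy $\epsilon/3$.
\end{proof}

\end{document}
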